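\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\bm{x}}

\begin{document}

\title{Weighted likelihood asymptotics for censored and truncated losses: a natural parameter approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Fung's limit theorem for the score-based weighted likelihood estimator (SWLE) of a generalized linear model with censored and truncated data. In natural coordinates the weight translates the parameter, and the score times the density of an observation is a multiple of the gradient of another density. This identity shows that the score is unbiased and that both factors of the sandwich covariance come from one $2\times2$ moment formula. We recover consistency, joint asymptotic normality for several weights with explicit covariances, the Wald test, and uniqueness for complete data under the canonical link. We also correct a transposition in the original covariance formula for censored data.
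\end{abstract}

\section{Introduction}

Insurance losses are truncated by deductibles, censored by policy limits, and often contaminated by outliers. To fit a generalized linear model (GLM) to such data, \citet{fung} introduced the score-based weighted likelihood estimator (SWLE), building on \citet{fungmwle}. His main result, Theorem 6, states that the estimators obtained from several weight functions are jointly asymptotically normal with an explicit covariance matrix, so that their differences yield a chi-square test of the model. The limit statements of his Theorems 1, 3, 4 and 5 are special cases.\footnote{All numbering and comparisons refer to the arXiv version of April 2022; we have not examined the later journal version. Theorem 2 there, on the influence function, is a separate result and is not treated here.}

The only proof we know is the original one. It obtains the limit law from Theorems 5.41 and 5.42 of \citet{vdv}, and most of its length goes into the covariance. After a lemma on five truncated moments, it makes three separate calculations: the expected derivative of the score, the variance of the score, and the covariance of two scores. Each proceeds block by block, with an uncensored and a censored part in every block. We show that one small calculation suffices.

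Our tools are classical. Reweighting within an exponential family is used for robust fitting by \citet{windham}. The relation between the expected derivative of an unbiased estimating function and its covariance with the likelihood score goes back to \citet{godambe}. Roots of estimating equations are constructed by contraction in \citet{yuan} and \citet{jacod}, and concavity is the usual route to uniqueness in a GLM \citep{wedderburn}. What we add is a representation of the SWLE to which these tools apply with almost no computation.

Firstly, we work with the natural parameter. The nonlinear change of parameters caused by a weight becomes a translation, so all weights share one Jacobian and no block needs separate treatment.

Secondly, we describe exact and censored losses by a single density. The expected derivative of the score is then minus its covariance with the unweighted score. The three calculations become one, and the censored terms, which the original leaves as unevaluated derivatives, come out in closed form.

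Thirdly, we prove the limit law directly by a short contraction argument. We also prove the uniqueness assertion of Fung's Theorem 1, for which his appendix gives no argument. No lemma of his paper and no theorem on M-estimators is used.

Section \ref{sec:glm} fixes the model and the data. Section \ref{sec:swle} represents the score and states the results, and Section \ref{sec:conclude} concludes. The appendices contain the regularity conditions, the translation into Fung's notation, and the proofs. The proofs do not depend on the translation.

\section{Generalized linear model (GLM)}\label{sec:glm}

\subsection{Natural parameters}

Given covariates $\bx\in\mathbb{R}^P$, a loss has the Lebesgue density
\begin{equation}\label{eq:glm}
f(y)=\exp\left\{\frac{\theta y-A(\theta)}{\phi}+\Big(\frac1\phi-c\Big)g(y)+a(y)+b(\phi)\right\},\qquad y\in\cY,
\end{equation}
with $\theta=\xi(\bx^T\bm\beta)$. The family is defined for $(\theta,\phi)$ in an open subset of $\mathbb{R}\times(0,\infty)$, and the column vector $\Psi=(\bm\beta,\phi)$ ranges over an open set $\Omega$. The link is canonical if $\xi$ is the identity. Put
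\[
t=\begin{pmatrix}y\\ g(y)\end{pmatrix},\qquad
\eta=\begin{pmatrix}\theta/\phi\\ 1/\phi\end{pmatrix},\qquad
\kappa(\eta)=\frac{A(\theta)}{\phi}-b(\phi),\qquad
d\nu=e^{a(y)-cg(y)}\,dy .
\]
Then $f\,dy=e^{\eta^Tt-\kappa(\eta)}d\nu$ for $\eta$ in an open set $\cE\subset\mathbb{R}^2$. Derivatives in $\Psi$ are obtained from derivatives in $\eta$ through
\[
H=\frac{\partial\eta}{\partial\Psi^T}=\begin{pmatrix}\xi'(\bx^T\bm\beta)\,\bx^T/\phi&-\theta/\phi^2\\ \bm0&-1/\phi^2\end{pmatrix}.
\]
The gradient in $\eta$ is $\nabla=(\phi\,\partial_\theta,\ -\theta\phi\,\partial_\theta-\phi^2\partial_\phi)^T$. With $\rho(\phi)=-2\phi^3b'(\phi)-\phi^4b''(\phi)$, this gives
\begin{equation}\label{eq:kappa}
\nabla\kappa=\begin{pmatrix}A'(\theta)\\ A(\theta)-\theta A'(\theta)+\phi^2b'(\phi)\end{pmatrix},\quad
\nabla^2\kappa=\phi A''(\theta)\begin{pmatrix}1&-\theta\\-\theta&\theta^2\end{pmatrix}+\begin{pmatrix}0&0\\0&\rho(\phi)\end{pmatrix}.
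\end{equation}

For a set $B\subseteq\cY$ of positive measure, define
\[
L_B(\eta)=\int_Be^{\eta^Tt}\,d\nu,\qquad m_B=\nabla\log L_B,\qquad V_B=\nabla^2\log L_B .
\]
We may differentiate $L_B$ under the integral sign to any order. Indeed, near $\eta'\in\cE$, each $|t|^je^{\eta^Tt}$ is bounded by a multiple of the sum of the four functions $e^{(\eta'+(\pm\epsilon,\pm\epsilon))^Tt}$, which are integrable for small $\epsilon$. Hence $m_B$ and $V_B$ are the mean and covariance of $t$ given that the loss lies in $B$. Moreover $L_B=e^{\kappa}\int_Bf\,dy$. Thus all three quantities are explicit in $\kappa$, the distribution function of \eqref{eq:glm}, and their first two parameter derivatives.

\subsection{Censored and truncated data}

We use the observation scheme of \citet[Section 6]{fung}. A policy has a truncation interval $\cT$, partitioned into an uncensored region $\cU$ and censoring intervals $\cI_1,\dots,\cI_M$; pieces of measure zero are discarded. Let $Z$ consist of $\bx$ and these random sets. The untruncated loss is independent of the sets given $\bx$, so that, given $Z$, the truncated loss $Y$ has density proportional to $f$ on $\cT$.

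We observe $Z$ and a \emph{report} $O$, which is the point $Y$ if $Y\in\cU$ and the interval $\cI_j$ if $Y\in\cI_j$. The data $\cD_i=(Z_i,O_i)$, $i=1,\dots,n$, are independent and identically distributed with true parameter $\Psi_0\in\Omega$. They are \emph{complete} if $\cU=\cT=\cY$.

For a point $y$, set $L_y(\eta)=e^{\eta^Tt(y)}$ and $m_y=\nabla\log L_y=t(y)$. Let $\mu$ be $\nu$ on $\cU$ together with counting measure on $\{\cI_1,\dots,\cI_M\}$. Given $Z$, the report has the $\mu$-density
\begin{equation}\label{eq:p}
p_\eta(o)=L_o(\eta)/L_\cT(\eta).
\end{equation}

\section{SWLE for GLM}\label{sec:swle}

\subsection{Construction}

For $k=1,\dots,K$, fix hyperparameters $(\tilde{\bm\beta}_k,\tilde\phi_k)$ and let $\tilde\theta_k=\xi(\bx^T\tilde{\bm\beta}_k)$. Fung's weight functions, normalized as in his covariance formulas, are
\[
W_k(y,\bx)=e^{w_k^Tt(y)},\qquad w_k=\big(\tilde\theta_k/\tilde\phi_k,\ 1/\tilde\phi_k-c\big)^T .
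\]
We adjoin the flat weight $w_0=\bm0$ and write, for $0\le k,l\le K$,
\[
\eta_k=\eta+w_k,\qquad \eta_{kl}=\eta+w_k+w_l,\qquad \bar m_k=m_\cT(\eta_k).
\]
The density proportional to $fW_k$ is the member of the family with parameter $\eta_k$, and the mean of $W_k$ given $Z$ is $\tau_k=L_\cT(\eta_k)/L_\cT(\eta)$. Therefore the uncensored and censored terms that define the SWLE score \citep[Equation (6.1)]{fung} are both instances of
\begin{equation}\label{eq:def}
\cS_k(\Psi;\cD)=\tau_k\,\frac{p_{\eta_k}(O)}{p_\eta(O)}\,\frac{\partial}{\partial\Psi}\log p_{\eta_k}(O).
\end{equation}
The $k$th SWLE solves $\sum_i\cS_k(\Psi;\cD_i)=\bm0$. Since $w_k$ does not depend on $\Psi$, we have
\begin{equation}\label{eq:s}
\cS_k=H^Ts_k(O),\qquad
s_k(o)=\tau_k\frac{\nabla p_{\eta_k}(o)}{p_\eta(o)}=\frac{L_o(\eta_k)}{L_o(\eta)}\big\{m_o(\eta_k)-\bar m_k\big\}.
\end{equation}
In particular $s_0=\nabla\log p_\eta$ is the likelihood score. One can also read $s_k(O)$ as the conditional mean of $W_k(t-\bar m_k)$ given $\cD$, in the spirit of the missing information principle of \citet{lai}.

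All covariances will be expressed through the $2\times2$ matrices
\begin{equation}\label{eq:G}
\begin{split}
G_{kl}={}&\frac{L_\cU(\eta_{kl})}{L_\cT(\eta)}\Big\{V_\cU(\eta_{kl})+\big(m_\cU(\eta_{kl})-\bar m_k\big)\big(m_\cU(\eta_{kl})-\bar m_l\big)^T\Big\}\\
&+\sum_{j=1}^Mp_\eta(\cI_j)\,s_k(\cI_j)\,s_l(\cI_j)^T,
\end{split}
\end{equation}
where the first term is absent if $\cU$ is empty. Write $\dot\cS_k=\partial\cS_k/\partial\Psi^T$ for the Jacobian.

\begin{lemma}\label{lem}
Under Conditions 1 and 2 of Appendix \ref{apx:reg}, at $\Psi=\Psi_0$,
\[
E[\cS_k\mid Z]=\bm0,\qquad E[\cS_k\cS_l^T\mid Z]=H^TG_{kl}H,\qquad E[\dot\cS_k\mid Z]=-H^TG_{k0}H .
\]
\end{lemma}

\subsection{Asymptotic properties and model diagnostic}

For $1\le k,l\le K$, define at $\Psi=\Psi_0$
\begin{equation}\label{eq:GL}
\Gamma_k=-E[H^TG_{k0}H],\qquad \Lambda_{kl}=E[H^TG_{kl}H].
\end{equation}

\begin{theorem}[{\citealp[Theorems 1 and 3--6]{fung}}]\label{thm}
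Assume the conditions of Appendix \ref{apx:reg}.
\begin{enumerate}[label=(\roman*)]
\item For each $k$ there is a consistent estimator $\hat\Psi^{(k)}_n$ that solves the $k$th score equation with probability tending to one. Any two such estimators coincide with probability tending to one.
\item Let $\Delta_n$ be the column obtained by stacking $\hat\Psi_n^{(k)}-\Psi_0$ for $k=1,\dots,K$. Then
\[
\sqrt n\,\Delta_n\overset{d}{\to}\mathcal N(\bm0,\Sigma),\qquad
\Sigma=\big(\Gamma_k^{-1}\Lambda_{kl}(\Gamma_l^{-1})^T\big)_{k,l=1}^K .
\]
\item If $J$ has $q$ rows and $J\Sigma J^T$ is invertible, then $n(J\Delta_n)^T(J\Sigma J^T)^{-1}(J\Delta_n)\overset{d}{\to}\chi^2_q$.
\item For complete data and the canonical link, each score equation has at most one solution in $\Omega$ whenever $\bm X=(\bx_1,\dots,\bx_n)^T$ has rank $P$. This rank condition holds with probability tending to one.
\end{enumerate}
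\end{theorem}

\begin{example}[Complete data]\label{eg}
Here $L_\cU=L_\cT=e^\kappa$. Put $\lambda_{kl}=e^{\kappa(\eta_{kl})-\kappa(\eta)}$ and $\zeta_{kl}=\nabla\kappa(\eta_{kl})-\nabla\kappa(\eta_k)$. Equation \eqref{eq:G} becomes
\[
G_{kl}=\lambda_{kl}\big\{\nabla^2\kappa(\eta_{kl})+\zeta_{kl}\zeta_{lk}^T\big\},\qquad
G_{k0}=\lambda_{k0}\nabla^2\kappa(\eta_k).
\]
With \eqref{eq:kappa}, these two expressions contain all of Appendices B and C of \citet{fung}.
\end{example}

\begin{remark}\label{rmk}
Fung arranges the expected derivative of the score as the transpose of our $\Gamma_k$, and inserts it in the same sandwich formula. Without censoring the matrix is symmetric and this is harmless. With censoring the orientation in \eqref{eq:GL} is needed; Appendix \ref{apx:trans} gives a case in which the two versions differ.
\end{remark}

\section{Concluding remarks}\label{sec:conclude}

The large-sample theory of the SWLE rests on the identity $s_kp_\eta=\tau_k\nabla p_{\eta+w_k}$. Its integral gives unbiasedness, and the integral of its derivative shows that $\Gamma_k$ is the case $l=0$ of the formula for $-\Lambda_{kl}$. An implementation therefore needs only one routine, for \eqref{eq:G}. The proofs of Lemma \ref{lem} and Theorem \ref{thm}(i)--(iii) do not use the dimension of $t$ or the form of $H$. Under the corresponding regularity conditions they also cover other exponential families, and models in which the dispersion depends on covariates.

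\begin{thebibliography}{9}

\bibitem[Fung(2022a)]{fung}
T.~C. Fung. Robust estimation and model diagnostic of insurance loss data: a weighted likelihood approach. arXiv:2204.10459, 2022a.

\bibitem[Fung(2022b)]{fungmwle}
T.~C. Fung. Maximum weighted likelihood estimator for robust heavy-tail modelling of finite mixture models. \emph{Insurance: Mathematics and Economics}, 107:180--198, 2022b.

\bibitem[Godambe(1960)]{godambe}
V.~P. Godambe. An optimum property of regular maximum likelihood estimation. \emph{Annals of Mathematical Statistics}, 31:1208--1211, 1960.

\bibitem[Jacod and S{\o}rensen(2017)]{jacod}
J.~Jacod and M.~S{\o}rensen. A review of asymptotic theory of estimating functions. arXiv:1711.10900, 2017.

\bibitem[Lai and Ying(1994)]{lai}
T.~L. Lai and Z.~Ying. A missing information principle and M-estimators in regression analysis with censored and truncated data. \emph{Annals of Statistics}, 22:1222--1255, 1994.

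\bibitem[van der Vaart(1998)]{vdv}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wedderburn(1976)]{wedderburn}
R.~W.~M. Wedderburn. On the existence and uniqueness of the maximum likelihood estimates for certain generalized linear models. \emph{Biometrika}, 63:27--32, 1976.

\bibitem[Windham(1995)]{windham}
M.~P. Windham. Robustifying model fitting. \emph{Journal of the Royal Statistical Society, Series B}, 57:599--609, 1995.

\bibitem[Yuan and Jennrich(1998)]{yuan}
K.-H. Yuan and R.~I. Jennrich. Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis}, 65:245--260, 1998.

\end{thebibliography}

\begin{appendices}

\section{Regularity conditions}\label{apx:reg}

We assume the following for $1\le k,l\le K$.
\begin{enumerate}
\item For every covariate value, $\eta,\eta_k\in\cE$ throughout $\Omega$, and $\eta_{kl}\in\cE$ at $\Psi_0$.
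\item $A$, $b$ and $\xi$ are of class $C^3$.
\item $E|\cS_k(\Psi_0;\cD)|^2<\infty$ and $E\|\dot\cS_k(\Psi_0;\cD)\|<\infty$.
\item Near $\Psi_0$, the second partial derivatives of $\cS_k$ in $\Psi$ are bounded by one integrable function of $\cD$.
\item $\Gamma_k$ is invertible.
\end{enumerate}
Conditions 2--4 follow from those in Appendix A of \citet{fung}. Conditions 1 and 5 are implicit there: they say that the transformed densities and the inverse matrices in his statements exist. The same applies to the invertibility of $J\Sigma J^T$ in Theorem \ref{thm}(iii).

\section{Covariance matrices in the original notation}

\subsection{Agreement of the formulas}

Let $(\theta_k,\phi_k)$ and $(\theta_{kl},\phi_{kl})$ correspond to $\eta_k$ and $\eta_{kl}$. For a single weight these are Fung's starred and doubly starred parameters. The chain rule gives $H=N_kC_k$, where
\[
N_k=\begin{pmatrix}1/\phi_k&-\theta_k/\phi_k^2\\0&-1/\phi_k^2\end{pmatrix},\qquad
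C_k=\begin{pmatrix}(\phi_k/\phi)\,\xi'(\bx^T\bm\beta)\,\bx^T&(\phi_k/\phi)^2d_k\\ \bm0&(\phi_k/\phi)^2\end{pmatrix},
\]
and $d_k=(\theta_k-\theta)/\phi_k=(c-1/\tilde\phi_k)\theta+\tilde\theta_k/\tilde\phi_k$. Fung's functions $V_{\cdot\cdot}$ are the coefficients of the blocks of $C_k^T(N_k^TG_{kl}N_l)C_l$. His functions $W_{\cdot\cdot}$ are those of $-C_k^T(N_k^TG_{k0}N_k)^TC_k$.

To see this, note that $N_k^Ts_k$ is the score in the coordinates $(\theta_k,\phi_k)$. So the two terms of $N_k^TG_{kl}N_l$ are his arrays $R_{\cdot\cdot}$ and $S_{\cdot\cdot}$, which he defines as the uncensored and censored parts of the second moment. His expansion of $R_{\cdot\cdot}$ results from centring $t$ at $\nabla\kappa(\eta_{kl})$ rather than at $m_\cU(\eta_{kl})$. Lemma \ref{lem}, with $N_k$ in place of $H$, evaluates his array $P_{\cdot\cdot}+Q_{\cdot\cdot}$ of expected derivatives as $-(N_k^TG_{k0}N_k)^T$.

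For complete data, Example \ref{eg} and \eqref{eq:kappa} give
\begin{align*}
N_k^TG_{k0}N_k&=\lambda_{k0}\,\mathrm{diag}\big(A''(\theta_k)/\phi_k,\ \rho(\phi_k)/\phi_k^4\big),\\
N_k^TG_{kl}N_l&=\lambda_{kl}\Big\{\phi_{kl}A''(\theta_{kl})\,u_{kl}u_{lk}^T+\mathrm{diag}\Big(0,\frac{\rho(\phi_{kl})}{\phi_k^2\phi_l^2}\Big)+v_{kl}v_{lk}^T\Big\},
\end{align*}
where $u_{kl}=\big(1/\phi_k,\ (\theta_{kl}-\theta_k)/\phi_k^2\big)^T$ and
\[
v_{kl}=N_k^T\zeta_{kl}=\begin{pmatrix}\{A'(\theta_{kl})-A'(\theta_k)\}/\phi_k\\[2pt]
\{(\theta_{kl}-\theta_k)A'(\theta_{kl})+A(\theta_k)-A(\theta_{kl})+\phi_k^2b'(\phi_k)-\phi_{kl}^2b'(\phi_{kl})\}/\phi_k^2\end{pmatrix}.
\]
The matrix in large braces is his array $B_{\cdot\cdot}$.

Three misprints should be allowed for in this comparison. In his Appendix C, $\phi^{**}$ should be $\phi^{(k,k')}$. In the same appendix, the factors $d_k$ and $d_{k'}$ in the cross terms of $\Lambda_{\phi\phi}$ are interchanged; his Appendix D.6 has the right order. In his Lemma 2, the bracket in $D_{\phi\phi}$ contains a superfluous factor $F(\cU;\Psi)$.

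\subsection{The transposition in Remark \ref{rmk}}\label{apx:trans}

Take the normal model with an intercept only, true mean $0$ and true variance $1$. Use the weight $e^{-y^2/2}$, no truncation, and right censoring at $0$. For $y\le0$,
\[
\cS_1=e^{-y^2/2}\big(y,\ y^2/2-1/4\big)^T,\qquad \cS_0=\big(y,\ y^2/2-1/2\big)^T .
\]
On the censoring interval both second coordinates vanish by symmetry. Gaussian integration shows that $\Gamma=-E[\cS_1\cS_0^T]$ and $\Lambda=E[\cS_1\cS_1^T]$ satisfy $\Gamma_{\beta\beta}<0$, $\Gamma_{\beta\phi}=0$ and
\[
\Gamma_{\phi\beta}=\frac1{8\sqrt{2\pi}},\qquad\Gamma_{\phi\phi}=-\frac1{16\sqrt2},\qquad
\Lambda_{\beta\phi}=-\frac1{36\sqrt{2\pi}},\qquad\Lambda_{\phi\phi}=\frac1{32\sqrt3}.
\]
Put $r=\Gamma_{\phi\beta}/\Gamma_{\phi\phi}=-2/\sqrt\pi$. Replacing $\Gamma$ by $\Gamma^T$ changes the first diagonal entry of $\Sigma$ by $(r^2\Lambda_{\phi\phi}-2r\Lambda_{\beta\phi})/\Gamma_{\beta\beta}^2$, which is not zero.

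\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

Fix $Z$. On $\cU$, Equations \eqref{eq:p} and \eqref{eq:s} give
\[
s_ks_l^T\,p_\eta=(t-\bar m_k)(t-\bar m_l)^T\,e^{\eta_{kl}^Tt}/L_\cT(\eta).
\]
Under the probability measure $e^{\eta_{kl}^Tt}d\nu/L_\cU(\eta_{kl})$ on $\cU$, the vector $t$ has mean $m_\cU(\eta_{kl})$ and covariance $V_\cU(\eta_{kl})$. So the integral over $\cU$ is the first term of \eqref{eq:G}. The censoring intervals contribute the second term. Thus $E[s_ks_l^T\mid Z]=G_{kl}$.

Next, \eqref{eq:s} and its derivative in $\eta$ read
\[
s_k\,p_\eta=\tau_k\nabla p_{\eta_k},\qquad
\Big(\frac{\partial s_k}{\partial\eta^T}+s_ks_0^T\Big)p_\eta=\nabla p_{\eta_k}(\nabla\tau_k)^T+\tau_k\nabla^2p_{\eta_k}.
\]
Both right-hand sides have $\mu$-integral zero, because $\tau_k$ does not depend on the report and $\int p_{\eta_k}d\mu=1$ may be differentiated under the integral sign. Hence
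\[
E[s_k\mid Z]=\bm0,\qquad E[\partial s_k/\partial\eta^T\mid Z]=-G_{k0}.
\]
Finally, $\cS_k=H^Ts_k$, where $H$ depends only on $\bx$ and $\Psi$. The Jacobian $\dot\cS_k$ is $H^T(\partial s_k/\partial\eta^T)H$ plus a term from differentiating $H$. That term is linear in $s_k$, so its conditional mean is zero. \qed

\subsection{Proof of Theorem \ref{thm}}

By Lemma \ref{lem} and Condition 3, at $\Psi_0$ we have $E\cS_k=\bm0$, $E\cS_k\cS_l^T=\Lambda_{kl}$ and $E\dot\cS_k=\Gamma_k$.

\medskip\noindent\emph{Parts (i)--(iii).}
Fix $k$. The solutions of the score equation are the fixed points of
\[
\Phi_n(\Psi)=\Psi-\frac1n\sum_{i=1}^n\Gamma_k^{-1}\cS_k(\Psi;\cD_i).
\]
Put $z_n=\Phi_n(\Psi_0)-\Psi_0$. It is an average of independent, identically distributed, centred vectors with finite variance, so $z_n=O_p(n^{-1/2})$.

Choose $r_n\to0$ with $\sqrt n\,r_n\to\infty$, and let $\mathcal B_n$ be the closed ball of radius $r_n$ about $\Psi_0$. By Condition 4 there is an integrable $h$ with $\|\dot\cS_k(\Psi;\cD)-\dot\cS_k(\Psi_0;\cD)\|\le h(\cD)|\Psi-\Psi_0|$ near $\Psi_0$. For large $n$, the operator norm of the Jacobian of $\Phi_n$ on $\mathcal B_n$ is therefore at most
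\[
\delta_n=\Big\|I-\frac1n\sum_{i=1}^n\Gamma_k^{-1}\dot\cS_k(\Psi_0;\cD_i)\Big\|+r_n\|\Gamma_k^{-1}\|\,\frac1n\sum_{i=1}^nh(\cD_i),
\]
and $\delta_n\to0$ by the law of large numbers. In particular,
\begin{equation}\label{eq:contr}
|\Phi_n(\Psi)-\Psi_0-z_n|\le\delta_n|\Psi-\Psi_0|,\qquad\Psi\in\mathcal B_n .
\end{equation}

The event $\{\delta_n\le1/2,\ |z_n|\le r_n/2\}$ has probability tending to one. On it, $\Phi_n$ is a contraction of $\mathcal B_n$ into itself, so it has exactly one fixed point $\hat\Psi_n^{(k)}$ there. This point is measurable, being the limit of the iterates from $\Psi_0$. Off the event, give $\hat\Psi_n^{(k)}$ any fixed value. Any two consistent sequences of solutions both lie in $\mathcal B_n$ with probability tending to one if $r_n$ decreases slowly enough, and then they coincide. This proves (i).

At the fixed point, \eqref{eq:contr} gives first $|\hat\Psi_n^{(k)}-\Psi_0|\le2|z_n|$ and then $|\hat\Psi_n^{(k)}-\Psi_0-z_n|\le2\delta_n|z_n|$. Thus
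\[
\sqrt n\,(\hat\Psi_n^{(k)}-\Psi_0)=-\frac1{\sqrt n}\sum_{i=1}^n\Gamma_k^{-1}\cS_k(\Psi_0;\cD_i)+o_p(1).
\]
Stacking over $k$ and applying the central limit theorem proves (ii). Then $\sqrt n\,(J\Sigma J^T)^{-1/2}J\Delta_n$ converges in distribution to a standard normal vector in $\mathbb{R}^q$, and taking its squared length proves (iii).

\medskip\noindent\emph{Part (iv).}
For complete data, \eqref{eq:s} shows that $\sum_i\cS_k(\Psi;\cD_i)$ is the gradient in $\Psi$ of
\[
\ell=\sum_{i=1}^nW_k(y_i,\bx_i)\Big\{\eta(\bx_i)^Tt(y_i)-\log L_\cY\big(\eta(\bx_i)+w_k(\bx_i)\big)\Big\}.
\]
By H\"older's inequality, $\log L_\cY$ is strictly convex on the convex set where it is finite, unless $g$ is almost everywhere affine. The exception cannot occur: by \eqref{eq:kappa}, $\mathrm{Cov}(Y,g(Y))=-\theta\,\mathrm{Var}(Y)$, so the slope of $g$ would equal $-\theta$ for every $\theta$.

Use the smooth coordinates $\gamma=(\bm\beta/\phi,1/\phi)$ in place of $\Psi$. Under the canonical link, the map $\gamma\mapsto(\eta(\bx_i))_{i\le n}$ is linear, and it is injective if $\bm X$ has rank $P$. Then $\ell$ is strictly concave in $\gamma$ on a convex set containing the image of $\Omega$, so it has at most one critical point.

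Lastly, if $\bm Xv=\bm0$ for some $v\ne\bm0$, the scores are constant in the direction $(v,0)$, which forces $\delta_n\ge1$. The probability of this tends to zero. \qed

\end{appendices}
\end{document}
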